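# MPLP++ Can Be Exponentially Slower than MPLP: Dominance of Dual Updates over Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** MPLP++ is a dual block-coordinate ascent solver for MAP inference in graphical models. Its update is maximal and dominates the update of MPLP, so one iteration of MPLP++ is never worse than one iteration of MPLP. We ask how much of this guarantee survives over many iterations. We show that it can be reversed by an exponential factor, even on a star, where both methods converge to the optimum. On every star with $d$ leaves, MPLP halves the duality gap in $O(d^2\log d)$ iterations. On a star with eight labels and integer costs between 0 and 9, MPLP++ needs at least $2^{d/6}/6$ iterations. No other maximal rule repairs this: one family of stars requires $2^{\Omega(d)}$ iterations from every maximal update that has the one-iteration guarantee. We also show that MPLP is essentially the only update that dominates MPLP after both one and two iterations.

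## 1 Introduction

Block-coordinate ascent (BCA) on the dual of the linear programming relaxation is a standard approach to maximum a posteriori (MAP) inference. The maximizer within a block is rarely unique, and the rule that selects it has a large effect on speed. Tourani, Shekhovtsov, Rother and Savchynskyy [1] demonstrated this for edge blocks. Their solver MPLP++ differs from MPLP [2] only in moving more cost from an edge to its two nodes. It is up to two orders of magnitude faster on their dense benchmarks.

To explain this, they introduced a *dominance* order on updates. They proved that, from any common starting point, one iteration of MPLP++ gives at least as good a bound as one iteration of MPLP. The proof does not extend to later iterations, although the advantage persisted in all their experiments.

This raises a basic question: **how much slower than MPLP can a dominating update be?** On general graphs, two BCA methods may stop at different suboptimal points, which obscures a comparison of speed. We therefore study stars, where all the methods we compare converge to the optimal energy.

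**Contribution.** We prove the following bounds on the worst-case number of iterations needed to halve the duality gap on a star with $d$ leaves.

| Update | Lower bound | Labels in the lower bound | Upper bound |
|---|---|---|---|
| MPLP | $\Omega(d^2)$ | 2 | $O(d^2\log d)$ |
| MPLP++ | $2^{d/6}/6$ | 8 | $2^{d-1}$ |
| Any maximal update with the one-iteration guarantee | $2^{\Omega(d)}$ | $O(d^2)$ | $2^{d-1}$ |

The upper bounds hold for any number of labels. On our instance with 315 leaves, MPLP needs at most $3.2\cdot10^5$ iterations and MPLP++ needs more than $10^{15}$.

The last row is an impossibility result. An edge update cannot be maximal, dominate MPLP for one iteration, and also converge in polynomially many iterations on stars. We further characterize dominance for one and for two iterations, and transfer the separation to dense graphs. All statements assume exact arithmetic. Proofs are in the appendix.

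## 2 Related Work

MPLP is due to Globerson and Jaakkola [2]. The handshake operation behind MPLP++ and the notion of a maximal minorant come from Shekhovtsov et al. [3]. Dominance and monotonous updates were introduced in [1]. The taxonomy [4] characterizes maximal minorants on trees and recommends maximality as a design principle. These two papers are the closest to ours. Their theoretical comparisons concern a single update or iteration.

Convergence towards local consistency was studied for TRW-S in [5], for diffusion in [6], and for MPLP++ in [1]. Werner, Průša and Dlask [7] compare selection rules by the points at which they get stuck. Voráček and Werner [8] prove that diffusion and max-marginal averaging converge to a fixed point and terminate in $O(1/\varepsilon)$ iterations, with a constant exponential in the size of the instance. These results do not separate the running times of two selection rules. We know of no earlier superpolynomial lower bound for MPLP++, or for another standard dual BCA solver on trees.

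We use several familiar tools. Our upper bound for MPLP is a Poincaré estimate for repeated averaging. Quadratic slowdowns caused by a cyclic order are known in coordinate descent [9]. Our view of the center of a star as a carrier visiting boxes follows the box–ball system [10], and our second construction imitates a ring oscillator.

## 3 Preliminaries

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with ordered nodes, and let $\mathcal Y$ be a finite label set. Given real unary costs $\theta_u$ and pairwise costs $\theta_{uv}$, MAP inference asks for
$$E^*=\min_{y\in\mathcal Y^{\mathcal V}}\ \sum_{u\in\mathcal V}\theta_u(y_u)+\sum_{uv\in\mathcal E}\theta_{uv}(y_u,y_v).$$
For a function $f$ on a finite set we write $f^\circ=f-\min f$. For a number $\alpha$ we write $\alpha_+=\max\{\alpha,0\}$.

**Dual Problem.** A reparametrization moves functions of one variable between edges and their end nodes. It preserves the energy of every labeling. The dual problem is to maximize, over reparametrizations, the lower bound
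$$D=\sum_{u\in\mathcal V}\min\theta_u+\sum_{uv\in\mathcal E}\min\theta_{uv}\ \le\ E^*.$$
We call $E^*-D$ the *gap*. Throughout, $\theta$ denotes the current reparametrized costs.

## 4 Dual Block-Coordinate Ascent

**Block Coordinate Ascent Updates.** Following [1], a *BCA-update* maps the aggregated cost $g(s,t)=\theta_{uv}(s,t)+\theta_u(s)+\theta_v(t)$ to two functions $a,b$ with
$$a(s)+b(t)\le g(s,t),\qquad \min a+\min b=\min g. \tag{1}$$
It then sets $\theta_u=a$, $\theta_v=b$ and $\theta_{uv}=g-a-b$. By (1), every minimizer $(s,t)$ of $g$ satisfies $a^\circ(s)=b^\circ(t)=\theta_{uv}(s,t)=0$. An *iteration* updates all edges in a fixed order, and $D_T$ is the bound after $T$ iterations.

The MPLP update is
$$a^{\mathcal M}(s)=\tfrac12\min_t g(s,t),\qquad b^{\mathcal M}(t)=\tfrac12\min_s g(s,t).$$
The MPLP++ update, for $u<v$, is
$$b^{\mathcal H}(t)=\min_s\,[g(s,t)-a^{\mathcal M}(s)],\qquad a^{\mathcal H}(s)=\min_t\,[g(s,t)-b^{\mathcal H}(t)].$$

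**Definition 1.** An update is an *improvement of MPLP* if $a^\circ\ge(a^{\mathcal M})^\circ$ and $b^\circ\ge(b^{\mathcal M})^\circ$ for every $g$. It is *maximal* if every row and every column of $g-a-b$ always contains a zero.

The first notion is the dominance of [1], taken up to additive constants. The second says that no entry of $a$ or $b$ can be raised [4, Theorem 2]. MPLP++ is a maximal improvement of MPLP [1, 4].

**Updates on a Star.** Consider a star with center $u$ and leaves $i=0,\dots,d-1$. Steps are numbered from 0, and step $\tau$ updates the edge to leaf $\tau\bmod d$. We may assume that the leaves start with zero unary costs, because moving these costs into the edges changes no aggregated cost and does not lower $D_0$. Define
$$m_i(s)=\min_t[\theta_{ui}(s,t)+\theta_i(t)],\qquad A_i(s,t)=\theta_{ui}(s,t)+\theta_i(t)-m_i(s),$$
$$x=\theta_u^\circ,\qquad r_i=m_i^\circ,\qquad \mu=x+\sum_i r_i.$$
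We call $\mu(s)$ the *mass* of the center label $s$. The center carries the part $x(s)$, and leaf $i$ stores the part $r_i(s)$.

**Lemma 1.** *The matrices $A_i$ never change, and the least energy with center label $s$ is $D+\mu(s)$. Updating leaf $i$ raises $D$ by $\delta=\min(x+r_i)$ and splits*
$$z=x+r_i-\delta$$
*into the new nonnegative vectors $x$ and $r_i$. The new $r_i$ is as follows.*

1. *For MPLP, $r_i=z/2$.*
2. *For any improvement of MPLP, $r_i\le z/2$.*
3. *For MPLP++ with the center as the first node,*
$$r_i(s)=\max_t\,[b(t)-A_i(s,t)],\quad\text{where}\quad b(t)=\min_{s'}\,[A_i(s',t)+z(s')/2].$$
4. *Suppose the leaf labels $t$ are nonempty sets of center labels that cover $\mathcal Y$, with $A_i(s,t)=0$ for $s\in t$ and $A_i(s,t)=2$ otherwise. If $z\le2$, then every maximal improvement of MPLP, for either node order, gives*
$$r_i(s)=\max_{t\ni s}\ \min_{s'\in t}\ z(s')/2.$$

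Thus the bound rises only when every label has positive cost in $x+r_i$ at the same step. We specify a star by $x$, $r_i$ and $A_i$, meaning the costs $\theta_u=x$, $\theta_i=0$ and $\theta_{ui}(s,t)=A_i(s,t)+r_i(s)$. Such a star has $D_0=0$.

## 5 Theoretical Analysis

### 5.1 Analysis of BCA-updates

An update is *monotonous* [1] if raising $\theta_u$ and $\theta_v$ never lowers $a$ or $b$. Call it *balanced* if always $\min a=\min b$. MPLP has both properties, and it is the greatest such update. This makes it the natural baseline.

**Proposition 1.** *Every balanced monotonous update satisfies $a\le a^{\mathcal M}$ and $b\le b^{\mathcal M}$.*

Say that an update *dominates MPLP at time $T$* if its bound $D_T$ is at least that of MPLP for every model and every edge order.

**Theorem 1.** *(a) An update dominates MPLP at time 1 if and only if it is an improvement of MPLP.*

*(b) It dominates MPLP at times 1 and 2 if and only if it equals MPLP up to additive constants.*

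Up to the treatment of constants, sufficiency in (a) is [1, Theorem 2]. Necessity shows that Definition 1 captures exactly the one-iteration guarantee. Part (b) shows that no proper improvement keeps this guarantee for a second iteration. We next determine how large the loss can become.

### 5.2 Convergence of MPLP

**Theorem 2.** *On every star with $d\ge2$ leaves, for any labels, costs and edge order, MPLP satisfies*
$$E^*-D_T\le(d+1)\,e^{-2T/d^2}\,(E^*-D_0).$$

The quadratic dependence on $d$ is necessary. The same example gives a provable speed-up for maximal updates.

**Proposition 2.** *For every even $d>4$ there is a star with $d$ leaves, two labels, $D_0=0$ and $E^*=1$, on which every maximal update has $D_1=1$, while MPLP has $D_T\le64T/(d-4)^2$.*

### 5.3 Convergence of MPLP++

**Proposition 3.** *On every star with $d$ leaves, every improvement of MPLP satisfies*
$$E^*-D_T\le(1-2^{1-d})^T(E^*-D_0).$$

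Our first main result shows that an exponential dependence on $d$ does occur.

**Theorem 3.** *For every $d\equiv15\pmod{30}$ there is a star with $d$ leaves, eight labels, costs in $\{0,\dots,9\}$, $D_0=0$ and $E^*=1$, on which MPLP++, with the center as the first node, satisfies*
$$D_T\le 3T\cdot2^{-d/6}\qquad\text{for all }T.$$

MPLP spreads the mass of each label evenly over the leaves, so all labels soon have positive cost at the same step. MPLP++ can instead empty a long run of leaves in one pass and concentrate the mass again. In our instance, five labels oscillate and act as a clock that opens and closes such runs. The masses of two further labels travel around the star as packets that overlap only in exponentially small tails.

### 5.4 Convergence of All Maximal Improvements

The handshake treats its two nodes differently, and one might hope to avoid Theorem 3 with a symmetric rule. Our second main result excludes every maximal replacement that keeps the one-iteration guarantee.

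**Theorem 4.** *Let $d=6\cdot2^h$ with $h\ge7$. There is a star with $d$ leaves, at most $d^2$ labels, costs in $[0,4]\cap2^{-h}\mathbb Z$, $D_0=0$ and $E^*=1$, on which every maximal improvement of MPLP satisfies*
$$D_T\le\frac1{50d}\qquad\text{for all }T\le\frac{2^{d/192}}{18d}.$$
*During these iterations, every labeling whose center label minimizes $\theta_u$ has energy at least 2. The node order is arbitrary, and the update may change from step to step.*

In particular, sequential rounding that starts at the center also returns a suboptimal labeling for exponentially many iterations.

The proof uses only edges of the type in Lemma 1(4), on which all maximal improvements agree. With these edges we build an inverter: a group of labels is stored in the leaves while the center carries the preceding group, and is released otherwise. A ring of inverters oscillates. For exponentially long, at every step some label has exponentially small cost in $x+r_i$.

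## 6 Dense Graphs and Parallelization

MPLP++ was designed for dense graphs, and its parallel version processes a sequence of maximum matchings [1]. Our lower bounds persist in that setting.

**Corollary 1.** *(a) Theorems 3 and 4 remain true if the star is extended to a complete graph by edges of zero cost, provided the star edges keep their relative order. For Theorem 3, the schedule can be a sequence of perfect matchings.*

*(b) For every fixed $\alpha<1$ and infinitely many $n$, there is a connected model with $n$ nodes, eight labels and at least $\alpha\binom n2$ edges, on which halving the gap takes $O(n^2\log n)$ iterations of MPLP and $2^{\Omega(n)}$ iterations of MPLP++.*

## 7 Conclusions and Outlook

On stars, replacing MPLP by a maximal improvement can save a factor of order $d^2$ and can lose a factor of $2^{\Omega(d)}$. These are worst-case statements, and they are consistent with the experiments of [1, 4]. They show that an explanation of those experiments needs more than dominance and maximality.

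Three questions remain open. Does MPLP converge in polynomially many iterations on all trees? Can Theorem 4 be proved with a bounded number of labels? Does reshuffling the edges in each iteration make MPLP++ polynomial on stars?

## References

1. S. Tourani, A. Shekhovtsov, C. Rother, B. Savchynskyy. MPLP++: Fast, parallel dual block-coordinate ascent for dense graphical models. ECCV 2018. arXiv:2004.08227.
2. A. Globerson, T. Jaakkola. Fixing max-product: Convergent message passing algorithms for MAP LP-relaxations. NIPS 2007.
3. A. Shekhovtsov, C. Reinbacher, G. Graber, T. Pock. Solving dense image matching in real-time using discrete-continuous optimization. 2016. arXiv:1601.06274.
4. S. Tourani, A. Shekhovtsov, C. Rother, B. Savchynskyy. Taxonomy of dual block-coordinate ascent methods for discrete energy minimization. AISTATS 2020. arXiv:2004.07715.
5. V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. IEEE TPAMI 28(10), 2006.
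6. M. I. Schlesinger, K. Antoniuk. Diffusion algorithms and structural recognition optimization problems. Cybernetics and Systems Analysis 47, 2011.
7. T. Werner, D. Průša, T. Dlask. Relative interior rule in block-coordinate descent. CVPR 2020.
8. V. Voráček, T. Werner. Convergence of some convex message passing algorithms to a fixed point. ICML 2024. arXiv:2403.07004.
9. R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Mathematical Programming 185, 2021.
10. D. Takahashi, J. Matsukidaira. Box and ball system with a carrier and ultradiscrete modified KdV equation. J. Phys. A 30, 1997.

## Appendix A: Formal Proofs

### A.1 Updates on a Star

**Proof of Lemma 1.** Write $a$ for the output at the center and $b$ for the output at the leaf. An update changes $\theta_{ui}+\theta_i$ by a function of $s$ alone, so $A_i$ is invariant.

The identity $\min\theta_{ui}+\min\theta_i=\min m_i$ holds initially. It also holds after an update, because then $m_i(s)=\min_t[g(s,t)-a(s)]\ge\min b$, with equality at a minimizer of $g$. Hence
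$$D=\min\theta_u+\sum_i\min m_i. \tag{2}$$
The least energy with center label $s$ is $\theta_u(s)+\sum_im_i(s)=D+\mu(s)$.

An update preserves $\theta_u+m_i=\min_tg(\cdot,t)$, and afterwards $\min\theta_u+\min m_i=\min g$. This gives the increase $\delta$ and the splitting of $z$. Moreover, $g^\circ(s,t)=A_i(s,t)+z(s)$ and $\min_tA_i(s,t)=0$. The new $x$ is $a^\circ$, so items 1–3 follow from the definitions.

In item 4, the improvement property gives $a^\circ\ge z/2$ and $b^\circ(t)\ge\min_{s\in t}z(s)/2$. By (1), $a^\circ(s)+b^\circ(t)\le z(s)$ for $s\in t$. Hence $b^\circ(t)=\min_{s\in t}z(s)/2\le1$. Maximality now gives
$$a^\circ(s)=\min_t[g^\circ(s,t)-b^\circ(t)]=z(s)-\max_{t\ni s}b^\circ(t).\qquad\square$$

### A.2 One and Two Iterations

**Proof of Proposition 1.** Fix $(s,t)$. Raise the unary costs of all other labels until $(s,t)$ minimizes the aggregated cost. A balanced update then returns the value $g(s,t)/2$ at $s$ and at $t$. By monotonicity, the original outputs satisfy $a(s),b(t)\le g(s,t)/2$. Now minimize over $t$ or over $s$. $\square$

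**Proof of Theorem 1(a).** Run an improvement $\gamma$ and MPLP side by side. We maintain constants $k_u$ with $\sum_uk_u=0$ and $\theta^\gamma_u+k_u\ge\theta_u^{\mathcal M}$, starting from $k=0$. When an edge $uv$ is first visited, its pairwise cost is the same in both runs, so $g^\gamma+k_u+k_v\ge g^{\mathcal M}$. Let $(a,b)$ be the output of $\gamma$. The invariant is preserved by
$$k_u'=\tfrac12(k_u+k_v+\min g^\gamma)-\min a,\qquad k_v'=\tfrac12(k_u+k_v+\min g^\gamma)-\min b.$$
After the iteration all pairwise minima are zero, so $D_1^\gamma\ge D_1^{\mathcal M}$.

Conversely, fix $g$ and a label $s$. Take zero unary costs, a first edge $uv$ with cost $g$, and a second edge $uw$ with cost $C\cdot[y_u\ne s]$. For large $C$, any update gives $D_1=\min g+a^\circ(s)$. Dominance therefore implies $a^\circ(s)\ge(a^{\mathcal M})^\circ(s)$. Attaching $w$ to $v$ gives the inequality for $b$. $\square$

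**Proof of Theorem 1(b).** Moving constants between nodes does not affect the bounds of MPLP, which proves sufficiency.

For necessity, let $\gamma$ be an improvement, and fix $g$ and $s$. Consider the tree with zero unary costs and edges $uu',uw,uv,ww'$, processed in this order. The edge $ww'$ has cost $C\cdot[y_w\ne s]$, with $C$ large compared with $\max g^\circ$. The edges $uu'$ and $uw$ have cost 0 for equal labels and $C'\gg C$ otherwise.

During the first two iterations, the row and column minima of the aggregated costs on $uu'$ and $uw$ lie on the diagonal. By (1), every improvement then gives each end exactly half of the normalized diagonal. In particular, the first two updates leave all unary costs constant. Choose $\theta_{uv}$ to be $g$ minus a constant, so that $\gamma$ receives exactly $g$ in the third update.

Neither $\gamma$ nor MPLP raises $D$ in the first iteration. Let $a$ be the respective output on $uv$. After this iteration $\theta_u^\circ=a^\circ$, while $\theta_w^\circ$ is zero at $s$ and at least $C/2$ elsewhere. The second iteration proceeds as follows.

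- The edge $uu'$ gains nothing and leaves $\theta_u^\circ=a^\circ/2$.
- The edge $uw$ gains $a^\circ(s)/2$. It leaves $\theta_u^\circ=\theta_w^\circ$ equal to zero at $s$ and at least $C/8$ elsewhere.
- The edge $uv$ gains $\min_tg^\circ(s,t)-a^\circ(s)$.
- The edge $ww'$ gains nothing, since $s$ still minimizes $\theta_w$.

Thus $D_2-D_0=\min_tg^\circ(s,t)-a^\circ(s)/2$. Dominance at time 2 forces $a^\circ(s)\le(a^{\mathcal M})^\circ(s)$. The same construction at $v$ handles $b$. $\square$

### A.3 Upper Bounds and the Quadratic Example

**Proof of Theorem 2.** MPLP replaces $\theta_u$ and $m_i$ by their average. Subtracting constants, we may assume that initially $\theta_u=x$, $m_i=r_i$ and $D_0=0$. For each label $s$, the vector $(\theta_u(s),m_0(s),\dots,m_{d-1}(s))$ then evolves by the same linear map, which preserves sums and fixes constant vectors.

Apply one iteration to a vector $f\in\mathbb R^{d+1}$ with sum zero. Let $\xi_0,\dots,\xi_d$ be the successive values at the center, so that the result is $f'=(\xi_d,\xi_1,\dots,\xi_d)$. The $j$-th averaging lowers the squared Euclidean norm by $2(\xi_j-\xi_{j-1})^2$. Since $f'$ has sum zero, the Cauchy–Schwarz inequality gives
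$$\|f'\|^2\le\frac{d+1}4(\max f'-\min f')^2\le\frac{d^2-1}4\sum_{j=2}^d(\xi_j-\xi_{j-1})^2.$$
Hence $\|f\|^2\ge(1+8/d^2)\|f'\|^2\ge e^{4/d^2}\|f'\|^2$.

The initial vector of label $s$ is nonnegative with sum $\mu(s)\ge E^*$, so its deviation from its mean has norm at most $\mu(s)$. After $T$ iterations, each coordinate is therefore at least
$$\mu(s)\Big(\frac1{d+1}-e^{-2T/d^2}\Big).$$
If the bracket is nonnegative, (2) gives $D_T\ge E^*(1-(d+1)e^{-2T/d^2})$. Otherwise the claim follows from $D_T\ge D_0$. $\square$

**Proof of Proposition 2.** Take $A_i=0$, $x=0$, $r_0=(1,0)$, $r_{d/2}=(0,1)$, and all other $r_i=0$. A maximal update empties each leaf it visits, so $D_1=1$.

Under MPLP, the vector $(\theta_u(s),m_0(s),\dots,m_{d-1}(s))$ is the distribution of a particle started at a leaf $i_0\in\{0,d/2\}$. After taking part in step $\tau$, the particle next takes part in step $\tau+1$ or step $\tau+d$, with equal probability. Let $J$ and $J'$ count these two kinds of move during $T$ iterations. Then
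$$i_0+J+dJ'=Td+e,\qquad 0\le e<d,$$
and the particle ends at leaf $e$, or possibly at the center if $e=0$.

We have $J'\le T$. Optional stopping at a bounded time gives $\mathbb EJ=\mathbb EJ'$ and $\mathbb E(J-J')^2=\mathbb E(J+J')\le2T$. The displayed identity also gives
$$e\equiv i_0+J\pmod d,\qquad \Big|J-\frac{Td}{d+1}\Big|\le1+|J-J'|.$$
By Chebyshev's inequality, except with probability $32T/(d-4)^2$, the cyclic distance from $e$ to $i_0+Td/(d+1)$ is less than $d/4$. These arcs are disjoint for the two labels. By (2), $D_T$ is the overlap of the two distributions, so it is at most $64T/(d-4)^2$. $\square$

**Proof of Proposition 3.** Let $x,r_i$ be the state before an iteration, and let $\delta_i$ be the gain at leaf $i$. Choose a label $s$ whose center value is zero after the iteration. Applying Lemma 1(2) $d$ times gives
$$0\ge2^{-d}x(s)+\sum_{i=0}^{d-1}2^{i-d}(r_i(s)-\delta_i).$$
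Therefore $\sum_i\delta_i\ge2^{1-d}\mu(s)\ge2^{1-d}(E^*-D)$. $\square$

### A.4 Proof of Theorem 3

**The model.** Write $d=3K$, so that $K$ is an odd multiple of 5. Divide the leaves into three consecutive zones $Z_0,Z_1,Z_2$ of $K$ leaves each, with zone indices read modulo 3. Call leaf $i$ a *gate* if $i\bmod K$ is even. Each zone has $(K+1)/2$ gates.

The center labels are $c_0,\dots,c_4,o,p,q$, with the indices of $c$ read modulo 5. The table gives $A_i(s,t)$.

| | $c_i$ | $c_{i+1}$ | $c_{i+2}$ | $c_{i+3}$ | $c_{i+4}$ | $o$ | $p$ | $q$ |
|---|---|---|---|---|---|---|---|---|
| $t_0$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $t_1$ | 0 | 0 | 0 | 0 | 0 | 0 | 7 | 7 |
| $t_2$ | 0 | 4 | 7 | 4 | 7 | 7 | 7 | 7 |
| $t_p$ (gates only) | 0 | 4 | 7 | 4 | 7 | 7 | 5 | 7 |
| $t_q$ (gates only) | 0 | 4 | 7 | 4 | 7 | 7 | 7 | 5 |

The remaining leaf labels are copies of $t_0$. For a function $f$ of the center label and $\sigma=\pm1$, put
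$$[f]_i=\big(f(c_{i+n})-f(o)\big)_{n=0}^4,\qquad w=(3,-1,1,1,-1),\qquad R(\sigma)=(5+\sigma,\,1+\sigma,\,0,\,1+\sigma,\,0).$$
Initially $x=(9,5,7,7,5,1,2,0)$, in the order $c_0,\dots,c_4,o,p,q$. The leaves have $[r_i]_i=R(-(-1)^i)$ and $r_i(o)=r_i(p)=r_i(q)=0$, except that $r_K(q)=2$.

All costs lie in $\{0,\dots,9\}$. The masses are $\mu(o)=1$, $\mu(p)=\mu(q)=2$ and $\mu(c_n)\ge5$, so $E^*=1$.

**The clock.** We claim that before step $\tau$, with $\sigma=(-1)^\tau$ and $i=\tau\bmod d$,
$$[x]_\tau=5+\sigma w,\qquad[r_i]_\tau=R(-\sigma). \tag{3}$$
Note that $i\equiv\tau\pmod5$. The first identity holds at $\tau=0$, and the second holds at the first visit to each leaf. Assuming (3), we get
$$[z]_\tau=(10+2\sigma,\ 6-2\sigma,\ 5+\sigma,\ 6,\ 5-\sigma).$$
Put $\omega=z(o)/2\in[0,\frac12]$. Lemma 1(3) gives
$$b(t_0)=0,\qquad b(t_1)=\omega,\qquad b(t_2)=\omega+\min\{5+\sigma,\,7-\sigma,\,7\}=\omega+5+\sigma.$$
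At a gate it also gives $b(t_s)=\min\{b(t_2),\,5+z(s)/2\}$ for $s\in\{p,q\}$. All these values are below 7, so the entries 7 affect neither $b$ nor the new $r_i$.

The new leaf vector has $r_i(o)=\omega$ and $[r_i]_\tau=R(\sigma)$. Since $d$ is odd, this is what (3) requires at step $\tau+d$. The new center vector has
$$[x]_\tau=(5+\sigma,\ 5-3\sigma,\ 5+\sigma,\ 5-\sigma,\ 5-\sigma),$$
which is the same as $[x]_{\tau+1}=5-\sigma w$. This proves (3).

For $s\in\{p,q\}$, a gate stores $\big(\min\{\omega+\sigma,\,z(s)/2\}\big)_+$, and other leaves store nothing. Since $z(s)\le2$,
$$r_i(s)=\begin{cases}z(s)/2&\text{at a gate with }\sigma=1,\\0&\text{otherwise.}\end{cases} \tag{4}$$

**The packets.** Let *visit* $\nu$ consist of steps $\nu K,\dots,\nu K+K-1$. It processes $Z_\nu$, and at its gates $\sigma=(-1)^\nu$. By (4), an odd visit empties its zone of $p$ and $q$.

An even visit finds its zone empty of $p$ and $q$, either from visit $\nu-3$ or from the initial state. During such a visit, $x(p)$ and $x(q)$ never increase and are at least halved at every gate. At its end,
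$$x(p),\ x(q)\le2\lambda,\qquad\text{where }\lambda=2^{-(K+1)/2}. \tag{5}$$

Let *epoch* $e\ge1$ consist of visits $2e-1$ and $2e$, and let epoch 0 be visit 0. Put $p_e=p$ for even $e$ and $p_e=q$ for odd $e$. Define
$$W_e=(\text{mass of }p_{e+1}\text{ outside }Z_{2e+1})+(\text{mass of }p_e\text{ inside }Z_{2e+1}),$$
where "outside" includes the center. Initially $W_0=0$.

The zone $Z_{2e+1}$ is untouched during epoch $e$. A step of this epoch with gain $\delta$ therefore lowers $W_e$ by exactly $\delta$, so $D+W_e$ stays constant.

At the end of epoch $e$, the quantity $W_{e+1}$ counts $p_{e+1}$ in $Z_{2e}$, and $p_e$ in $Z_{2e+1}$, in $Z_{2e-1}$ and at the center. The first two parts are counted in $W_e$. The third is zero, and the fourth is at most $2\lambda$ by (5). Hence $W_{e+1}\le W_e+2\lambda$.

It follows that $D\le D+W_e\le2\lambda e$ throughout epoch $e$. The first $T$ iterations end in an epoch $e\le3T/2$. Thus $D_T\le3T\lambda\le3T\cdot2^{-d/6}$. $\square$

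### A.5 Proof of Theorem 4

**Additional Notation.** Put
$$L=d/2=3\cdot2^h,\qquad F=L/48,\qquad P=2F+h,$$
$$\eta=2^{-F},\qquad\beta=\frac1{100L},\qquad\kappa=\frac{12}{5L}.$$
Then $F$ is an integer with $F\ge h\ge7$. For integers $m$, define
$$\Delta(m)=\kappa\min\{1,(2/3)^{m-5L/6}\},\qquad\Phi(m)=\sum_{m'>m}\Delta(m').$$
The function $\Phi$ is decreasing, with $\Phi(0)\ge2$ and $\Phi(L-4F)=2\kappa(2/3)^{4F}\le\eta$. Since $\Delta(m)\le\kappa$ and $\Delta(m)\le\Delta(m+1)+\Delta(m+2)$, we have
$$\max\big\{\tfrac12(\Phi(m-1)+\Phi(m+2)),\ \Phi(m-1)-\kappa\big\}\le\Phi(m). \tag{6}$$

The next lemma says that, in leaves with enough capacity, a tail bound on the stored mass advances by at most two positions per pass.

**Lemma 2.** *Let $x_0,r_1,\dots,r_L\ge0$ have sum at most 2, let $\varepsilon\ge0$, and let $m\ge0$ be an integer. For $l=1,\dots,L$, suppose that*
$$0\le z_l\le x_{l-1}+r_l,\qquad r_l'=\min\{C_l,z_l/2\},\qquad x_l=z_l-r_l',\qquad C_l\ge\varepsilon+\kappa.$$
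*If $\sum_{l'>l}(r_{l'}-\varepsilon)_+\le\Phi(l-m+2)$ for $0\le l\le L$, then*
$$\sum_{l'>l}(r'_{l'}-\varepsilon)_+\le\Phi(l-m)\quad(0\le l\le L),\qquad x_L\le\varepsilon+\Phi(L-m).$$

*Proof.* Put $G_l=\sum_{l'>l}(r_{l'}-\varepsilon)_+$ and $G_l'=(x_l-\varepsilon)_++G_l$. Let
$$S_l=G'_{l-1}-G_l=(x_{l-1}-\varepsilon)_++(r_l-\varepsilon)_+.$$
We have $z_l\le S_l+2\varepsilon$ and $x_l=\max\{z_l/2,\,z_l-C_l\}$. Hence $(x_l-\varepsilon)_+\le\max\{S_l/2,\,S_l-\kappa\}$, that is,
$$G_l'\le\max\big\{\tfrac12(G'_{l-1}+G_l),\ G'_{l-1}-\kappa\big\}.$$
Starting from $G_0'\le2\le\Phi(-m)$, induction and (6) give $G_l'\le\Phi(l-m)$. The case $l=L$ bounds $x_L$.

The numbers $x_l$ and $r_l'$ are either equal or both at least $\varepsilon$. Therefore $(x_l-\varepsilon)_++(r_l'-\varepsilon)_+=(z_l-2\varepsilon)_+\le S_l$. This says that $(r'_l-\varepsilon)_+\le G'_{l-1}-G'_l$, and summing gives the tail bounds. $\square$

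**The model.** The center labels are $o$ and the pairs $(n,k)$ with $n\in\mathbb Z_{2P}$ and $1\le k\le L$. We call $n$ a *stage*. The first $L$ leaves form zone 0 and the others form zone 1. Stage $n$ belongs to zone $n\bmod2$. Within a zone, the leaves are numbered $l=1,\dots,L$.

All edges are as in Lemma 1(4). The labels of leaf $l$ in a zone are the full set $\mathcal Y$ and, for every stage $n$ of that zone, the sets
$$\{(n-1,l)\}\qquad\text{and}\qquad\{(n-1,l),(n,k)\},\quad k=1,\dots,L.$$
We add copies of $\mathcal Y$ so that every node has $2PL+1\le d^2$ labels.

All masses will be at most 2, so Lemma 1(4) applies. For each stage $n$ of the zone, an update of leaf $l$ stores
$$C_{n,l}:=r_l(n-1,l)=\tfrac12z(n-1,l),\qquad r_l(n,k)=\min\{C_{n,l},\tfrac12z(n,k)\}. \tag{7}$$
It stores nothing of any other label. We call $C_{n,l}$ the *capacity* of leaf $l$ for stage $n$.

*Round* $\rho=0,1,\dots$ processes zone $\rho\bmod2$, and the stages of this zone are *active*. An active stage has a *phase* $\varphi=\varphi_n(\rho)\in\{1,\dots,P\}$, defined by
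$$\varphi_n(\rho)\equiv\frac{\rho-n}2+nF\pmod P.$$
This is well defined for $n\in\mathbb Z_{2P}$. Modulo $P$, it satisfies
$$\varphi_n(\rho-2)\equiv\varphi-1,\qquad\varphi_{n-1}(\rho-1)\equiv\varphi-F,\qquad\varphi_{n+2}(\rho)\equiv\varphi-(h+1). \tag{8}$$
We also use the *offset* $j=\varphi-F\in\{1-F,\dots,F+h\}$. A stage will be stored in its zone while $j\le h$ and released while $j>h$.

For the initial state, compute $j$ at $\rho=-2$ for even stages and at $\rho=-1$ for odd stages.

- Set $C_{n,l}=\min\{1,2^{-j}\}$ if $j\le h$, and $C_{n,l}=0$ otherwise.
- Give each label $(n,k)$ mass 2. The part $C_{n+1,k}$ lies in leaf $k$ of the other zone. Put the rest in the first leaf of its own zone if stage $n$ has $j\le h$, and at the center otherwise.
- Give $o$ mass 1, all at the center.

No leaf stores $o$, and stage 1 has $j=-1$. So all $r_i$ and $x$ have minimum zero, as required. The costs lie in $[0,4]\cap2^{-h}\mathbb Z$, and $E^*=1$. At all times, the mass of $(n,k)$ is $2-D$. It lies only at the center, in the zone of stage $n$, and in leaf $k$ of the other zone.

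**The invariants.** Fix $1\le T\le2^{d/192}/(18d)$, so that $6dT^2\eta\le\beta$. Put $\varepsilon_\rho=(\rho+2)\eta$. We show that after each round $\rho\le2T-1$, every active stage $n$ satisfies the following for all $k$ and $l$.

- **(I1)** If $j\ge0$, then $C_{n,l}\le2^{-j}+\varepsilon_\rho$.
- **(I2)** If $0\le j\le h$, then $C_{n,l}\ge0.9\cdot2^{-j}-\beta$.
- **(I3)** If $j\le h$, then $x(n,k)\le\varepsilon_{\rho+1}$, and $\sum_{l'>l}(r_{l'}(n,k)-\varepsilon_\rho)_+\le\Phi(l-2\varphi)$ for $0\le l\le L$.
- **(I4)** If $j>h$, then $r_l(n,k)\le C_{n,l}$.

The initial state satisfies these statements for $\rho=-2$ and $\rho=-1$. Consider a round $\rho\ge0$, and assume them for all earlier rounds. Statement (I4) is immediate from (7).

*Step 1: the gains are small.* Let $n$ be active with $j\ge1$. By (8), stage $n-1$ had phase $j\le F+h$ in the preceding round. By (I3), $x(n-1,l)\le\varepsilon_\rho$ at the start of round $\rho$. This value cannot increase before leaf $l$, since the earlier leaves of the zone store none of that label. With (I1), just before leaf $l$ is updated,
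$$x(n-1,l)+r_l(n-1,l)\le\varepsilon_\rho+2^{1-j}+\varepsilon_{\rho-2}. \tag{9}$$
By the last relation in (8), some active stage has phase in $\{P-h,\dots,P\}$, that is, $j\ge F$. For this stage, the right side of (9) is at most $2\varepsilon_\rho$. Every step of the round therefore gains $\delta\le2\varepsilon_\rho$. The same argument applied in all earlier rounds, so throughout round $\rho$,
$$D\le2L(\rho+1)\varepsilon_\rho\le6dT^2\eta\le\beta. \tag{10}$$
In particular, $\delta\le\beta$ and $\varepsilon_\rho\le\beta$.

*Step 2: the capacities.* Suppose $j\ge1$. Halving (9) gives (I1). The new capacity is at least $(C-\beta)/2$, where $C$ is the old one, and this gives (I2).

Suppose $j\le0$. By (8), stage $n-1$ had offset $h+\varphi$ in the preceding round. By (I1) and (I4), its zone stores at most
$$L(2^{-h-\varphi}+\beta)=3\cdot2^{-\varphi}+0.01$$
of the label $(n-1,l)$. When leaf $l$ is updated, all the remaining mass of this label is in $z$. Hence
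$$1\ge C_{n,l}\ge0.99-1.5\cdot2^{-\varphi}\ge0.24.$$
For $j=0$ we have $\varphi=F$, and these bounds give (I1) and (I2).

Combining the two cases, whenever $j\le h$ we have
$$C_{n,l}\ge2.7/L-\beta\ge\varepsilon_\rho+\kappa. \tag{11}$$

*Step 3: the stored mass.* Let $j\le h$. Before the round,
$$\sum_{l'>l}(r_{l'}(n,k)-\varepsilon_\rho)_+\le\Phi(l-2\varphi+2)\qquad(0\le l\le L).$$
For $\varphi\ge2$, this follows from (I3) at round $\rho-2$. For $\varphi=1$, the previous offset was $F+h$. Then (I1) and (I4) bound every stored value by $2^{-F-h}+\varepsilon_{\rho-2}\le\varepsilon_\rho$, so the sums vanish.

By (7) and (11), Lemma 2 applies with $\varepsilon=\varepsilon_\rho$ and $m=2\varphi\le4F$. It gives the tail bounds in (I3), and
$$x(n,k)\le\varepsilon_\rho+\Phi(L-4F)\le\varepsilon_{\rho+1}.$$
This completes the induction.

By (10), $D_T\le\beta=1/(50d)$. No leaf ever stores $o$, so $x(o)=1-D>0$, and $o$ does not minimize $\theta_u$. By Lemma 1, every other center label has least energy 2. $\square$

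### A.6 Proof of Corollary 1

On an edge of zero cost, $g-a-b$ is the sum of a function of $s$ and a function of $t$. A nonnegative matrix of this form with a zero in every row and column is identically zero. A maximal update therefore leaves the edge at zero and changes its unary costs only by constants. It does not affect $x$, $r_i$, $A_i$ or $D$. This proves the first claim of (a).

In Theorem 3, the number $d+1$ is even, so the complete graph decomposes into $d$ perfect matchings. Each contains exactly one star edge, and we order the matchings by these edges.

For (b), add $m$ new nodes to the star of Theorem 3. Join them to each other and to the center by edges of zero cost. If $m$ is a sufficiently large constant multiple of $d$, the edge density is at least $\alpha$ and $n=\Theta(d)$. MPLP++ is unaffected, as in (a). Under MPLP the new nodes keep constant unary costs, so the edges between them only move constants. MPLP thus produces the same bounds as on a star with $d+m$ leaves, and Theorem 2 applies. $\square$
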